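\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Walking around the local law:\\ Spectral angle estimation through self-avoiding paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data are often projected onto a few principal components before they are embedded. Fischer and Ma support this step with a formula for the bias of the resulting inner products in a spiked model. Their proof quotes an eigenvector theorem that rests on the isotropic local Marchenko--Pastur law. We give a short proof that uses \textit{no result from random matrix theory}, not even a bound on the norm of the noise. A sum over self-avoiding paths nearly inverts the linearized noise matrix, and its error is controlled by second moments and a single fourth moment. The proof needs only four moments of the entries, allows every aspect ratio, and improves the error from $n^{-1/2+\epsilon}$ to $n^{-1/2}$. It also covers spikes that grow with the dimension, for which the original statement needs an additional error term.
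\end{abstract}

\section{Introduction}

Angles between noisy points in high dimension say little about the angles between the underlying signals. The embedding method \textsc{Mercat} of Fischer and Ma~\cite{FM} therefore measures angles after principal component analysis. Its main guarantee, \cite[Theorem~1]{FM}, describes how far the inner products of the denoised samples are from those of the latent samples.

The proof in~\cite{FM} is a brief calculation from a lemma on outlier eigenvectors, quoted from~\cite{BKYY,BDWW}, and that lemma contains all of the difficulty. To prove it, one establishes an entrywise local law for the noise, deduces eigenvalue rigidity, and upgrades the law to arbitrary directions by a graphical expansion of high moments~\cite{BEKYY}. One then locates the outliers and integrates the resolvent around them. These tools resolve the spectrum almost down to the spacing of its eigenvalues. The theorem, however, only concerns eigenvalues at a \textit{fixed distance} from the noise spectrum.

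At that distance, an approximate resolvent can simply be written down, as the generating function of self-avoiding paths weighted by the noise. One identity then shows both that the noise creates no outliers and that its resolvent is nearly scalar in any fixed direction. A single contour integral finishes the proof.

Our \textbf{contributions} are (i) a \textbf{short, self-contained proof} of the guarantee, from moment bounds, Schur complements and the residue theorem, (ii) a \textbf{smaller error under weaker assumptions} than the existing proof provides, and (iii) a \textbf{precise statement} for spikes of any size, with examples showing where the printed statement has to be amended.

\section{Related Work}

The limiting overlap between sample and population eigenvectors is due to Paul~\cite{Paul} for Gaussian data. Benaych-Georges and Nadakuditi~\cite{BGN} treat signal-plus-noise matrices with randomly oriented signals, assuming convergence of the noise spectrum and of its edge. Feldman~\cite{Feldman} reaches extreme aspect ratios, with random directions or Gaussian noise and with slower rates. The combination needed in~\cite{FM} (deterministic directions, general entries, unbalanced dimensions and a nearly optimal rate) comes from Bloemendal, Knowles, Yau and Yin~\cite{BKYY}. Bao, Ding, Wang and Wang~\cite{BDWW} find the fluctuations for comparable dimensions. Shmalo~\cite{Shmalo} recently isolated the deterministic half of such arguments, and quotes local laws to handle independent entries with deterministic directions. The tools of that half, namely linearization, reduction to a small matrix, counting by inertia and contour integration, are standard, and we use them too.

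Our treatment of the noise also has precedents. Three-term recurrences for non-backtracking walks were applied to random matrices by Sodin~\cite{Sodin}. The quadratic matrix polynomial below is a version of the Bethe Hessian~\cite{SKZ}, and related Ihara--Bass formulas give norm bounds in~\cite{BBK} through traces of high powers. Matrices of self-avoiding paths were used for signal recovery by Massouli\'e~\cite{Mas} and by Ding, Hopkins and Steurer~\cite{DHS}. They and our remainders are instances of graph matrices~\cite{AMP}, and Potechin and Xu~\cite{PX} use the fact that path matrices approximate Chebyshev polynomials. The closest model for our argument is the work of Bordenave, Chafa\"i and Garc\'ia-Zelada~\cite{BCG} on the spectral radius of a matrix with i.i.d.\ entries. From it we take the plan of bounding a random power series by orthogonality, truncating the entries, and treating each coefficient at fixed order. They apply this plan to the characteristic polynomial. We apply it to the error of an approximate inverse, a step that we have not seen elsewhere.

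\section{Spectral estimation without a local law}

\subsection{Formal description}

We use the model of~\cite{FM}. Put $\phi=n/d$ and $q=\phi^{1/2}$, and let
\[
X=S+Z\in\R^{n\times d},\qquad S=\sum_{k=1}^r\sqrt{q\sigma_k}\,u_ky_k^\top,\qquad Q=\frac{XX^\top}{\sqrt{nd}} .
\]
The rank $r$ is fixed, and $U=[u_1\ \cdots\ u_r]$ is deterministic with orthonormal columns. The entries of $Z$ and of $y_1,\dots,y_r\in\R^d$ are independent, with mean zero and variance one. The columns of $\widehat U$ are $r$ leading orthonormal eigenvectors of $Q$. The rows $U_i$ and $\widehat U_i$ are the latent and the denoised samples.

{\bf Moments.} We assume that the fourth powers of the entries are uniformly integrable, and write $\kappa$ for a bound on the fourth moments. This holds for i.i.d.\ entries with a finite fourth moment, and whenever some moment of order greater than four is uniformly bounded. The moment condition is left implicit in~\cite{FM}; the results quoted there are stated for entries with bounded moments of all orders.

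{\bf Notation.} Let $\Lambda=\diag(\sigma_1,\dots,\sigma_r)$ and
\[
M=\Big(\sqrt{\sigma_k\sigma_l}\;\frac{y_k^\top y_l}{d}\Big)_{k,l\le r},\qquad g(x)=\frac{1+qx}{x(x+q)} .
\]
Thus $SS^\top/\sqrt{nd}=UMU^\top$ and $\E M=\Lambda$. Limits are taken as $m=\min(n,d)\to\infty$, with no relation between $n$ and $d$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ depend only on $r$, $\kappa$ and the fixed numbers $c,\rho$ below.

\subsection{Proof strategies}

{\bf A linearization whose inverse is nearly the identity.} For $W\in\R^{n\times d}$ and $\tau\in\mathbb C$, set
\[
\cH(W)=\frac1{(nd)^{1/4}}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\quad
\Delta=\begin{pmatrix}q^{-1}I_n&0\\0&qI_d\end{pmatrix},\quad
L_W(\tau)=I-\tau\cH(W)+\tau^2\Delta .
\]
We call $\R^n$ and $\R^d$ the sample side and the feature side of $\R^n\oplus\R^d$, and always write $t=\tau^2$. The Schur complement of the feature block $(1+qt)I_d$ in $L_X(\tau)$ is
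\begin{equation}\label{eq:schur}
\Big(1+\frac tq\Big)I-\frac{t}{1+qt}\,Q=\frac{t}{1+qt}\big(z(t)-Q\big),\qquad z(t)=q+q^{-1}+t+t^{-1}.
\end{equation}
So $L_X^{-1}$ contains the resolvent of $Q$. The only fact that we need about the noise is the following.

\begin{prop}\label{prop:noise}
Fix $0<\rho<1$. There is an event $\Omega$, determined by $Z$ and with $P(\Omega)\to1$, on which $L_Z(\tau)$ is invertible for all $|\tau|\le\rho$. Moreover, for deterministic unit vectors $v,w$, each supported on one side,
\[
\E\bigg[\mathbf 1_\Omega\sup_{|\tau|\le\rho}\frac{|v^\top(L_Z(\tau)^{-1}-I)w|}{1+q|\tau|^2}\bigg]\le Cn^{-1/2}.
\]
\end{prop}

{\bf Paths in place of powers.} Powers of the noise matrix count all walks, whose weights are correlated in complicated ways. We keep only the self-avoiding paths, whose weights are orthogonal up to reversal. Adding a step to a path gives a longer path, a backtrack, or a cycle. The term $\tau^2\Delta$ cancels the mean of the backtracks, and what remains is small. Appendix~\ref{app:noise} proves Proposition~\ref{prop:noise} in this way.

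{\bf One contour for all spikes.} In the variable $t$, all outliers lie inside one circle, whatever their sizes and multiplicities. We therefore never have to locate or separate them.

\subsection{Theoretical guarantee}

\begin{thm}[Bias of the spectral estimator]\label{thm:main}
Let $\sigma_1\ge\dots\ge\sigma_r\ge1+c$ for a constant $c>0$, where the $\sigma_k$ may depend on $n$ and $d$. For deterministic unit vectors $v,w\in\R^n$,
\begin{align}
v^\top(UU^\top-\widehat U\widehat U^\top)w&=v^\top Ug(M)U^\top w+O_P(n^{-1/2}),\label{eq:cond}\\
\|g(M)-g(\Lambda)\|&=O_P\big(n^{-1/2}+\omega d^{-1/2}\big),\qquad \omega=\max_k\frac{q\sigma_k}{(q+\sigma_k)^2}.\label{eq:load}
\end{align}
In particular, for any $i,j\le n$,
\begin{equation}\label{eq:main}
U_i^\top U_j-\widehat U_i^\top\widehat U_j=\sum_{k=1}^r\frac{(1+\phi^{1/2}\sigma_k)u_{ki}u_{kj}}{\sigma_k(\sigma_k+\phi^{1/2})}+O_P\big(n^{-1/2}+\omega d^{-1/2}\|U_i\|\|U_j\|\big).
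\end{equation}
The error is $O_P(n^{-1/2})$ for fixed spikes and arbitrary $\phi$, and also for arbitrary spikes and bounded $\phi$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Taking absolute values in~\eqref{eq:main} gives \cite[Theorem~1]{FM}, without its factor $n^\epsilon$ and without its restriction $n^{1/C}\le d\le n^C$. Our statement departs from the printed one in three places, and Appendix~\ref{app:ex} shows that the literal statement fails in each of them.

First, \cite{FM} puts an absolute value on the left side only. The sum needs one too when it is negative, and it carries one in their proof until the last line. Second, a condition beyond finite variance is needed. Third, \cite{FM} applies the theorem to spikes chosen before $n\to\infty$. If the spikes are allowed to grow, the printed rate $n^{-1/2+\epsilon}$ still follows when $\min(\sigma_1,q)\le n^\epsilon$, because
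\begin{equation}\label{eq:omega}
\omega d^{-1/2}\le\min(\sigma_1,q)\,n^{-1/2}.
\end{equation}
Otherwise it can fail. Formula~\eqref{eq:cond} holds in all cases, so the only obstruction is the fluctuation of the $r\times r$ matrix $M$.

\section{Discussion and Conclusion}

The bias formula behind spectral angle estimation follows from one recurrence for self-avoiding paths and one residue computation. The argument uses no self-consistent equation, no concentration inequality beyond Markov's, and no moment of growing order. It relies on the fixed gap $c$, and it gives bounds in probability. Both features match the theorem of~\cite{FM}. The finer results of~\cite{BKYY}, which allow nearly critical spikes and have polynomially small failure probabilities, are not recovered here.

\appendix
\section{Theory}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Consider the complete bipartite graph on the $n$ samples and the $d$ features. Each edge $e$ carries an entry $Z_e$. Let $n_x\in\{n,d\}$ be the size of the side containing the vertex $x$, and put
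\[
D=\diag(n_x),\qquad H=D^{1/4}\cH(Z)D^{-1/4},\qquad \|w\|_*^2=\sum_x\frac{w_x^2}{n_x}.
\]
Then $H(x,x')=Z_{\{x,x'\}}/\sqrt{n_{x'}}$ on edges, and the coordinate vectors satisfy $\sum_x\|\mathbf e_x\|_*^2=2$.

A walk $\gamma=(x_0,\dots,x_k)$ is a \emph{path} if its vertices are distinct. It is a \emph{lasso} if $x_1,\dots,x_k$ are distinct and $x_0$ is one of them. In both cases let $\alpha_\gamma=\prod_{s=1}^kn_{x_s}^{-1/2}$, and let $Z_\gamma$ be the product of the $Z_e$ along $\gamma$, with one exception. A lasso with $x_0=x_2$ crosses its first edge twice, and we replace that factor $Z_e^2$ by $Z_e^2-1$. Thus $Z_\gamma$ is always a product of independent centered factors, one for each distinct edge, and $\E Z_\gamma^2\le\kappa$.

Let $A_k(x,x')$ be the sum of $\alpha_\gamma Z_\gamma$ over paths of length $k$ from $x$ to $x'$, so that $A_0=I$ and $A_1=H$. Let $T_k(x,x')$ be the same sum over lassos. For $k\ge2$,
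\begin{equation}\label{eq:rec}
HA_{k-1}=A_k+\Delta A_{k-2}+R_k,\qquad R_k=T_k-\frac{\lfloor(k-1)/2\rfloor}{\sqrt{nd}}A_{k-2}.
\end{equation}
Indeed, $HA_{k-1}$ sums over walks in which $x_1,\dots,x_k$ are distinct, that is, over paths and lassos. This gives $A_k+T_k$, plus the terms removed in replacing $Z_e^2$ by $Z_e^2-1$. Each removed term is $(nd)^{-1/2}$ times the weight of the path $(x_2,\dots,x_k)$, which starts at $x_0$. Given this path, there are $n_{x_1}-\lfloor(k-1)/2\rfloor$ choices of $x_1$. Since $n_{x_1}/\sqrt{nd}=\Delta(x_0,x_0)$, we obtain~\eqref{eq:rec}.

\begin{lem}\label{lem:mom}
For deterministic real vectors $v,w$:
\begin{enumerate}
\item[(a)] $\E(v^\top A_kw)^2\le C\|v\|^2\|w\|_*^2$ and $\E\|A_k^\top v\|^2\le C\|v\|^2$ for $k\ge1$;
\item[(b)] $\E\|R_kw\|^2\le Ck^2\|w\|_*^2$ and $\E\|R_k\|_F^2\le Ck^2$ for $k\ge2$;
\item[(c)] $\E\|R_k\|\to0$ for each fixed $k\ge2$.
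\end{enumerate}
\end{lem}

\begin{proof}
Weights $Z_\gamma$ with different edge sets are orthogonal. At most two paths share an edge set, and so do at most two lassos of given length and starting point. Over either family, therefore,
\begin{equation}\label{eq:orth}
\E\Big(\sum_\gamma a_\gamma Z_\gamma\Big)^2\le2\sum_\gamma a_\gamma^2\,\E Z_\gamma^2\qquad(a_\gamma\in\R).
\end{equation}

(a) Take $a_\gamma=v_{x_0}\alpha_\gamma w_{x_k}$. The sum over each of $x_1,\dots,x_{k-1}$ cancels its factor $1/n_{x_s}$ in $\alpha_\gamma^2$, which gives the first bound. Summing it over $w=\mathbf e_x$ gives the second.

(b) Apply~\eqref{eq:orth} to each coordinate of $T_kw$. A path $(x_1,\dots,x_k)$ extends to at most $k$ lassos, so the same cancellation gives $\E\|T_kw\|^2\le Ck\|w\|_*^2$. We have $R_2=T_2$, and for $k\ge3$ summing (a) over $v=\mathbf e_x$ gives
\begin{equation}\label{eq:RT}
\E\|(R_k-T_k)w\|^2\le Ck^2\,\frac{n+d}{nd}\,\|w\|_*^2 .
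\end{equation}
This proves the first bound, and summing over $w=\mathbf e_x$ proves the second.

(c) By~\eqref{eq:RT}, $\E\|R_k-T_k\|_F^2\to0$, so it suffices to treat $T_k$. Replace each factor $\zeta\in\{Z_e,Z_e^2-1\}$ by $\zeta\mathbf 1_{|\zeta|\le b}-\E\zeta\mathbf 1_{|\zeta|\le b}$, and call the results $Z'_\gamma$ and $T'_k$. Replacing one factor at a time and using uniform integrability, we get $\E(Z_\gamma-Z'_\gamma)^2\le\varepsilon_k(b)$ for all $n,d,\gamma$, where $\varepsilon_k(b)\to0$ as $b\to\infty$. The differences $Z_\gamma-Z_\gamma'$ also satisfy~\eqref{eq:orth}, so $\E\|T_k-T'_k\|_F^2\le Ck\varepsilon_k(b)$. It remains to show that $\E\|T'_k\|^4\to0$ for fixed $b$.

Expand $\E\tr(T'_kT_k'^\top)^2$ as a sum over quadruples of lassos. Consecutive lassos share an endpoint, so their union is connected. In a nonzero term every edge of the union, and hence every vertex, belongs to at least two of the four lassos. \emph{Some vertex belongs to at least three.} Otherwise adjacent vertices would belong to the same two lassos. By connectedness all vertices would belong to just those two, leaving the other two empty.

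Each lasso contributes a factor $n_x^{-1/2}$ for each of its vertices. A nonzero term is thus at most $C_{k,b}\,m^{-1/2}\prod_xn_x^{-1}$ in absolute value, where the product is over the vertices of the union. Group the terms by the sides of their vertices and the coincidences among them. The number of groups is bounded in terms of $k$, and each has at most $\prod_xn_x$ terms. Hence
\[
\E\|T'_k\|^4\le\E\tr(T'_kT_k'^\top)^2\le C'_{k,b}\,m^{-1/2}\to0.\qedhere
\]
\end{proof}

Now form the polynomials $A=\sum_{k\ge0}\tau^kA_k$ and $R=\sum_{k\ge2}\tau^kR_k$, and let
$\widetilde L=I-\tau H+\tau^2\Delta=D^{1/4}L_Z(\tau)D^{-1/4}$. The recurrence~\eqref{eq:rec} says that
\[
\widetilde LA=I-R .
\]
By (b), (c) and dominated convergence, $\sum_k\rho^k\E\|R_k\|\to0$. So $\Omega=\{\sum_k\rho^k\|R_k\|\le\frac12\}$ has probability tending to one. On $\Omega$ and for $|\tau|\le\rho$, the matrix $\widetilde L$ is invertible, with $\widetilde L^{-1}=A+A(I-R)^{-1}R$. Therefore
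\begin{equation}\label{eq:series}
|v^\top(\widetilde L^{-1}-I)w|\le\sum_{k\ge1}|\tau|^k|v^\top A_kw|+2\sum_{k\ge0}|\tau|^k\|A_k^\top v\|\;\sum_{l\ge2}|\tau|^l\|R_lw\| .
\end{equation}
Let $n_v,n_w$ be the sizes of the sides supporting $v,w$, and let $p\in\{0,1,2\}$ count how many of these two vectors lie on the feature side. Denote by $\eta$ the right side of~\eqref{eq:series} at $|\tau|=\rho$. By (a), (b) and Cauchy--Schwarz, $\E\eta\le Cn_w^{-1/2}$. The right side of~\eqref{eq:series} has no term of degree less than $p$, since $v^\top A_1w=0$ when $p=2$. It is thus at most $(|\tau|/\rho)^p\eta$. Passing from $\widetilde L$ to $L_Z$ multiplies the left side by $(n_w/n_v)^{1/4}$. The proposition now follows from
\[
|\tau|^p(n_vn_w)^{-1/4}=n^{-1/2}\big(q|\tau|^2\big)^{p/2}\le n^{-1/2}\big(1+q|\tau|^2\big).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\delta=\|(y_k^\top y_l/d)_{k,l}-I_r\|$. Then $\E\delta^2\le C/d$ and
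\begin{equation}\label{eq:sand}
(1-\delta)\Lambda\preceq M\preceq(1+\delta)\Lambda .
\end{equation}
Fix $(1+c)^{-1}<t_1<t_2<1$. With probability tending to one, the eigenvalues $s_k$ of $M$ satisfy $\sqrt{t_1s_k}\ge1+c'$ for a constant $c'\in(0,1)$. To prove~\eqref{eq:cond}, we condition on such $y_1,\dots,y_r$. All bounds are uniform in their values.

Let $t_0$ be whichever of $t_1,t_2$ is farther from $1/q$. On the circle $|t|=t_0$ we have $|1+qt|\ge q(t_2-t_1)/2$, and hence
\begin{equation}\label{eq:circle}
1+q\le|1+qt|+2q\le C|1+qt| .
\end{equation}

{\bf Adding the signal.} Let $F=\spn(u_1,\dots,u_r,v,w)\oplus\spn(y_1,\dots,y_r)$. Let the columns of $\Pi$ be an orthonormal basis of $F$, each supported on one side. Then $\cH(S)=\Pi B\Pi^\top$, where $B$ is symmetric of size at most $2r+2$, with nonzero eigenvalues $\pm\sqrt{s_k}$. By Proposition~\ref{prop:noise} with $\rho=\sqrt{t_2}$, the matrix $K=\Pi^\top L_Z(\tau)^{-1}\Pi$ satisfies, on $\Omega$,
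\[
\|K-I\|\le\xi n^{-1/2}(1+q|t|)\quad\text{for all }|t|\le t_0,\qquad\text{where }\xi=O_P(1).
\]
The right side is at most $\xi(n^{-1/2}+d^{-1/2})$. We work on the event, of probability tending to one, that $\Omega$ holds and this quantity is at most $c'/4$. There $K$ is invertible and $\|K^{-1}-I\|\le2\|K-I\|\le c'/2$.

Write $L_Z$ in blocks with respect to $F\oplus F^\perp$, and let $N$ be its $F^\perp$ block. Since $\det N=\det K\det L_Z\ne0$, this block is invertible, and its Schur complement is $K^{-1}$. The signal changes only the $F$ block, so the Schur complement of $N$ in $L_X$ is $K^{-1}-\tau B$.

Let $\Gamma$ be the union of the circle $|t|=t_0$ and the segment $[-t_0,0]$. For $t\in\Gamma$ we have $\|(I-\tau B)^{-1}\|\le1/c'$, because $|\tau|\sqrt{s_k}\ge1+c'$ on the circle and $\tau$ is imaginary on the segment. Hence $L_X$ is invertible for $t\in\Gamma$, and
\begin{equation}\label{eq:compress}
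\Pi^\top L_X^{-1}\Pi=(K^{-1}-\tau B)^{-1}=(I-\tau B)^{-1}+O\big(\xi n^{-1/2}(1+q|t|)\big).
\end{equation}
Define $\psi=v^\top L_X(\tau)^{-1}w-v^\top(I-\tau\cH(S))^{-1}w$. Eliminating the feature blocks as in~\eqref{eq:schur} shows that $\psi$ is the rational function
\[
\psi(t)=\frac{1+qt}{t}\,v^\top(z(t)-Q)^{-1}w-v^\top(I-tUMU^\top)^{-1}w .
\]
By its definition and~\eqref{eq:compress},
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad|\psi(t)|\le C\xi n^{-1/2}(1+q|t|)\quad\text{on }\Gamma .
\end{equation}

{\bf Counting the outliers.} For real $\tau\in[0,\sqrt{t_0}]$, the symmetric matrix $L_Z(\tau)$ is invertible, and $L_Z(0)=I$. So it is positive definite, and so is $N$. At $\tau=\sqrt{t_0}$, the matrix $L_X$ therefore has as many negative eigenvalues as $K^{-1}-\tau B$. That matrix is within $c'/2$ of $I-\tau B$, which has $r$ negative eigenvalues and none in $(-c',c')$. The number is thus $r$. By~\eqref{eq:schur}, exactly $r$ eigenvalues of $Q$ exceed $z(t_0)$, and $\widehat U\widehat U^\top$ is their spectral projection.

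{\bf Taking residues.} We integrate
\[
h(t)=\frac{t-t^{-1}}{1+qt}\,\psi(t)=z'(t)\,v^\top(z(t)-Q)^{-1}w-\frac{t-t^{-1}}{1+qt}\,v^\top(I-tUMU^\top)^{-1}w
\]
over $|t|=t_0$. By~\eqref{eq:circle} and~\eqref{eq:psi}, the integral is $O(\xi n^{-1/2})$. All poles inside the circle are real, because $\operatorname{Im}z(t)=(1-|t|^{-2})\operatorname{Im}t$.

By~\eqref{eq:psi}, the only possible pole in $[-t_0,0]$ is $-1/q$. If this point lies there, then $q>1$ and the residue is $(1-q^{-2})\psi(-1/q)=O(\xi n^{-1/2})$.

The map $z$ sends $(0,t_0)$ bijectively onto $(z(t_0),\infty)$, with $z'\ne0$. So the residues of the first term of $h$ on $(0,t_0)$ add up to $v^\top\widehat U\widehat U^\top w$. For the second term, each $1/s_k$ lies in $(0,t_0)$, and
\[
\operatorname*{Res}_{t=1/s}\ \frac{t-t^{-1}}{(1+qt)(1-ts)}=\frac{s^2-1}{s(s+q)}=1-g(s).
\]
The residue theorem now gives $v^\top\widehat U\widehat U^\top w-v^\top U(I-g(M))U^\top w=O(\xi n^{-1/2})$, which is~\eqref{eq:cond}.

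{\bf Replacing $M$ by its mean.} With probability tending to one, $\delta\le\frac12$ and $M\succeq I$. Inversion reverses the order in~\eqref{eq:sand}, so for every $a\ge0$,
\[
\|(a+M)^{-1}-(a+\Lambda)^{-1}\|\le2\delta\max_k\frac{\sigma_k}{(a+\sigma_k)^2}.
\]
Apply this with $a=0$ and $a=q$ to the two factors of $g(x)=(q+x^{-1})(q+x)^{-1}$. We get
\[
\|g(M)-g(\Lambda)\|\le\frac{2\delta}{1+q}+2\delta(1+q)\max_k\frac{\sigma_k}{(q+\sigma_k)^2}\le\frac{4\delta}{1+q}+2\delta\omega .
\]
Since $\delta=O_P(d^{-1/2})$ and $d^{-1/2}/q=n^{-1/2}$, this is~\eqref{eq:load}. Taking $v=\mathbf e_i$ and $w=\mathbf e_j$ gives~\eqref{eq:main}. Finally, $\omega\le\min(\sigma_1/q,1)$ gives~\eqref{eq:omega} and the last assertion of the theorem.\qed

\subsection{Necessity of the amendments}\label{app:ex}

In these examples $r=1$, and the entries are Gaussian unless we say otherwise.

{\bf The sign.} Take $n=d$, $\sigma_1=2$ and $u_1=(\mathbf e_1-\mathbf e_2)/\sqrt2$. For $(i,j)=(1,2)$ the sum in~\eqref{eq:main} is $-1/4$, so it cannot approximate an absolute value.

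{\bf The moments.} Take $n=d$, $\sigma_1=2$ and $u_1=\mathbf e_1$. Let the noise be i.i.d.\ and symmetric, with variance one and $P(|Z_e|>x)\asymp x^{-3}$ as $x\to\infty$. With probability tending to one, some entry outside the first row exceeds $n^{3/5}$, so $\|Q\|\ge n^{1/5}$. Since $\|Q\|\,\widehat U_1^2\le Q_{11}$ and $\E Q_{11}=3$, we get $\widehat U_1^2\to0$ in probability. The formula would give the limit $1/2$.

{\bf Growing spikes.} Take $n=d^2$, $\sigma_1=q=\sqrt d$ and $u_1=\mathbf e_1$, and put $\chi=\|y_1\|^2/d$. Then $g(M)-g(\sigma_1)=(1+\chi)^{-1}-\frac12+O_P(1/d)$. By~\eqref{eq:cond} and the central limit theorem, $n^{1/4}\big(1-\widehat U_1^2-g(\sigma_1)\big)$ converges in law to $N(0,1/8)$. The error in~\eqref{eq:main} is thus of exact order $\omega d^{-1/2}\asymp n^{-1/4}$.

\end{document}
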